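\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par}
\newenvironment{remark}{\par\medskip\noindent{\bf Remark:}}{\par}

\begin{document}

\title{Simplifying the Error Analysis of Non-uniform Stochastic Gradient MCMC via a Corrected Poisson Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient MCMC methods save computation by subsampling data, and pay for it with sampling error. For underdamped Langevin with uniform or exponentially weighted subsampling, Li, Wang, Zha and Tao gave a non-asymptotic bound on the mean square error of time averages. Their argument expands the solution of a Poisson equation to fourth order. We give a short proof of the same bound without that expansion. After one convolution of the Poisson solution with an explicit kernel, the Gaussian part of each iteration obeys an \emph{exact} identity, and only a first-order expansion along the drift is left. The bias of the exponential weights follows from a lower bound on the probability of each index. The proof needs six moments instead of twelve, and it uses only the three derivatives that the theorem assumes, whereas the original argument also uses a fourth.
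\end{abstract}

\section{Introduction}
Consider estimating an average under a density proportional to $\exp(-V)$, where $V=\sum_{i=1}^n V_i$ has one term per datum. Stochastic gradient (SG) samplers \citep{welling2011,chen2014} discretize a Langevin equation with step size $h$, and use a randomly chosen $n\nabla V_I$ in place of $\nabla V$. \citet{li2020} proposed to draw $I$ with state-dependent exponential weights, a method they named EWSG. Their main result (Theorem 3 in that paper) bounds the mean square error of a time average over a time span $T$ by three terms: one of order $1/T$, one proportional to $h/T$ times the SG variance, and one of order $h^2$.

Their proof follows \citet{mattingly2010}. The solution $\psi$ of a Poisson equation is Taylor expanded along a whole iteration. Because the noise has size $\sqrt h$, the expansion has to reach fourth order. It produces seven discretization sums, each with its own estimate, and the bias of EWSG adds a double sum of cross terms.

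In this paper, we modify $\psi$ so that the noise never has to be expanded. An iteration is a drift step followed by a Gaussian step. We construct a function $u$ close to $\psi$ for which the Gaussian step reproduces the diffusion term of the generator exactly (Lemma \ref{lem:u}). The drift step has size $h$, so first order suffices there. The seven sums become two, a martingale and a remainder. The bias is bounded in a few lines (Lemma \ref{lem:bias}) and enters through the triangle inequality, with no cross terms. This gives the full result (Theorem \ref{thm:mse}). Beyond calculus, we use only Fourier inversion for Schwartz functions and the orthogonality of martingale differences. Complete proofs are in Appendices \ref{app:u}--\ref{app:mse}.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\|D^l f\|_\infty$ is the supremum of the operator norm of the $l$-th derivative, and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. The data size $n$, the dimension $d$ and the friction $\gamma>0$ are fixed. As in \citet{li2020}, constants may depend on them.

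\section{Related Works}
\paragraph{Poisson Equation for Time Averages}
Writing the error of a numerical time average as a telescoping sum, martingales and remainders is the method of \citet{mattingly2010}, and we keep this outline. They work on a torus with four bounded derivatives of $\psi$. \citet{vollmer2016} and \citet{chen2015} obtained mean square bounds for unbiased SG. The latter assume three derivatives, but take the local weak order of the integrator as an input. The splitting of a gradient error into a bias and a centered part is also standard; see, e.g., \citet{dalalyan2019}.

\paragraph{Discrete Poisson Equation}
Closest to our aim, \citet{ye2024} and \citet{lu2025} avoid high-order expansions by solving the Poisson equation of the exact diffusion observed at multiples of $h$. The derivatives of this new solution then have to be estimated, which \citet{lu2025} do for strongly convex $V$. We solve a discrete equation for the Gaussian step alone. That step commutes with translations, so the solution is a convolution of $\psi$ and inherits its bounds, whatever $V$ is.

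\paragraph{Correctors}
Adjusting a test function to cancel an unwanted term is the classical perturbed test function method \citep{kushner1984}, and postprocessed integrators \citep{vilmart2015} rest on a related idea. Our kernel comes from $t/(e^t-1)$, the function behind the Euler--Maclaurin formula. \citet[Proposition 7.3]{xin2026} use the closely related multiplier $h/(1-e^{-h\lambda})-1/\lambda$ to build a corrector for Moreau--Yosida Langevin sampling. None of the results mentioned in this section is used in our proofs.

\section{Underdamped Langevin: the dynamics and its subsampled discretization}\label{sec:setup}
Let $\bs X=(\bs\theta,\bs r)\in\mathbb R^d\times\mathbb R^d$ and $\sigma^2=2\gamma$. The diffusion
\[
d\bs\theta=\bs r\,dt,\qquad d\bs r=-(\nabla V(\bs\theta)+\gamma\bs r)\,dt+\sigma\,d\bs W
\]
targets $\pi\propto\exp(-V(\bs\theta)-\|\bs r\|^2/2)$ and has generator
\[
\mathcal Lf=\bs r\cdot\nabla_{\bs\theta}f-(\gamma\bs r+\nabla V(\bs\theta))\cdot\nabla_{\bs r}f+\gamma\Delta_{\bs r}f .
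\]
Put $\bs g_k=n\nabla V_{I_k}(\bs\theta_k)$ and $\bs F_k=(\bs r_k,\,-\gamma\bs r_k-\bs g_k)$. We write the SG Euler--Maruyama iteration as a drift step followed by a Gaussian step:
\begin{equation}\label{eq:scheme}
\bs Y_k=\bs X_k+h\bs F_k,\qquad \bs X_{k+1}=\bs Y_k+(\bs 0,s\bs\xi_{k+1}),\qquad s=\sqrt{2\gamma h}.
\end{equation}
Let $\mathcal F_k$ be the history up to and including $\bs X_k$, before $I_k$ is drawn. The vector $\bs\xi_{k+1}$ is standard Gaussian and independent of $(\mathcal F_k,I_k)$.

The weights of EWSG are proportional to $\exp(\frac12\|\bs x+\sqrt h\,n\nabla V_i(\bs\theta_k)/\sigma\|^2)$, where $\bs x$ is a hyper-parameter. The analysis of \citet{li2020} takes $\bs x=\mathcal O(\sqrt h)$: this is a hypothesis of their Theorem 2, on whose proof their Theorem 3 relies. Accordingly, we let $\bs x=\sqrt h\,\bs y_k/\sigma$, where $\bs y_k$ is $\mathcal F_k$-measurable and $\E\|\bs y_k\|^6\le M_0$ for all $k$. For their recommended choice $\bs y_k=\gamma\bs r_k$, this is already part of the moment assumption \eqref{eq:moments} below. The weights become $e^{hw_i}$ with
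\[
w_i=\frac{\|\bs y_k+n\nabla V_i(\bs\theta_k)\|^2}{4\gamma}\ge0 .
\]
Given $\mathcal F_k$, the index $I_k\in\{1,\dots,n\}$ is drawn by one of three rules.
\begin{itemize}
\item[(a)] \emph{SGHMC}: $I_k$ is uniform.
\item[(b)] \emph{Exact EWSG}: $I_k=i$ with probability proportional to $e^{hw_i}$.
\item[(c)] \emph{Practical EWSG}: $I_k$ results from $M\ge1$ Metropolis steps, started at a uniform index. A step from $i$ proposes a uniform $j$ and accepts it with probability $\min\{1,e^{h(w_j-w_i)}\}$.
\end{itemize}

\section{Method}
\subsection{Motivation: What a Taylor Expansion of the Noise Loses}\label{sec:motivation}
Take $d=1$, $s\le1$ and $\psi(r)=s^3\cos(r/s)$. Its derivatives up to order three are bounded by $1$, and yet
\[
\E\psi(r+s\xi)-\psi(r)-h\gamma\psi''(r)=\big(e^{-1/2}-\tfrac12\big)\psi(r)
\]
has size $h^{3/2}$. With three derivatives, adding up the worst-case sizes of $T/h$ such errors and dividing by $T$ therefore gives $\sqrt h$, where $h$ is needed.

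The example also suggests the remedy. Averaging over the noise only multiplies each Fourier mode by a number, and so does the Laplacian. Rescaling each mode of $\psi$ can thus remove the error altogether.

\subsection{Corrected Poisson Solution}
The right factor at frequency $\bs\omega$ is $t/(e^t-1)$ with $t=h\gamma\|\bs\omega\|^2$. It leads to the following lemma, proved in Appendix \ref{app:u}.

\begin{lemma}\label{lem:u}
Suppose $\|D^l\psi\|_\infty\le M_3$ for $l=0,1,2,3$. For each $h>0$ there is a $C^2$ function $u$ such that $v=u-h\gamma\Delta_{\bs r}\psi$ satisfies
\begin{equation}\label{eq:exact}
\E\,v(\bs\theta,\bs r+s\bs\xi)=u(\bs\theta,\bs r)\quad\text{for all }\bs\theta,\bs r,\qquad \bs\xi\sim\mathcal N(\bs 0,I_d),
\end{equation}
and, with a constant $c$ depending only on $d$,
\begin{equation}\label{eq:ubounds}
\|D^lu\|_\infty\le cM_3\quad(l=0,1,2),\qquad \|\nabla u-\nabla\psi\|_\infty\le cM_3\gamma h .
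\end{equation}
\end{lemma}

\subsection{Bias of Exponential Weights}
Define the bias and the largest stochastic gradient by
\[
\bs b_k=\E[\bs g_k|\mathcal F_k]-\nabla V(\bs\theta_k),\qquad G_k=\max_i\|n\nabla V_i(\bs\theta_k)\| .
\]
Exponential weights may be very large, but they never have to be integrated. It is enough to know that no index is much \emph{less} likely than $1/n$. This gives a polynomial bound, proved in Appendix \ref{app:bias}.

\begin{lemma}\label{lem:bias}
Under each of the rules (a), (b), (c), we have $\|\bs b_k\|\le\dfrac{h}{2\gamma}\,(\|\bs y_k\|+G_k)^3$.
\end{lemma}

\subsection{Non-asymptotic Error Bound}
For a test function $\phi$, let $\bar\phi=\int\phi\,d\pi$ and $\widehat\phi_K=\frac1K\sum_{k=1}^K\phi(\bs X_k)$, and put $T=Kh$. The following is Theorem 3 of \citet{li2020}, with a weaker moment assumption. Its proof is in Appendix \ref{app:mse}.

\begin{theorem}\label{thm:mse}
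Let the indices be drawn by rule (a), (b) or (c). Suppose that
\begin{equation}\label{eq:moments}
\E\|\nabla V_i(\bs\theta_k)\|^6\le M_1,\qquad \E\|\bs r_k\|^6\le M_2\qquad\text{for all $i$ and $k$},
\end{equation}
and that $\mathcal L\psi=\phi-\bar\phi$ has a solution with $\|D^l\psi\|_\infty\le M_3$ for $l=0,1,2,3$. Then, for any $h>0$ and $K\ge1$,
\begin{equation}\label{eq:mse}
\E\big(\widehat\phi_K-\bar\phi\big)^2\le C_1\frac1T+C_2\frac hT\,\frac{\sum_{k=0}^{K-1}\E\big[\Tr\cov(n\nabla V_{I_k}(\bs\theta_k)|\mathcal F_k)\big]}{K}+C_3h^2 .
\end{equation}
Here $C_2=3M_3^2$, and $C_1,C_3$ depend only on $M_1,M_2,M_3$ and $n,d,\gamma$ (and on $M_0$, if $\bs y_k$ is not the recommended choice).
\end{theorem}

\begin{remark} (\emph{other subsampling rules})
The index rule enters the proof only through an estimate $\|\bs b_k\|_{L^2}\le Bh$. Hence \eqref{eq:mse} holds for every rule with this property, with $C_3$ depending on $B$, and in particular for every unbiased rule. Mini batches need no new argument: let the index range over batches, and note that the batch estimators have norm at most $G_k$ and uniform average $\nabla V$. In rule (c), the constants do not depend on $M$, so the index chain need not be near equilibrium.
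\end{remark}

\begin{remark} (\emph{relation with the original proof})
The argument of \citet{li2020} uses two inputs beyond the hypotheses of their theorem. Its Taylor remainder is bounded by $\|D^4\psi\|_\infty$, and Sec.~\ref{sec:motivation} shows that a worst-case bound on the one-step error cannot work with three derivatives alone. Its bias estimate is drawn from the proof of their Theorem 2, which concerns exact weights and almost surely bounded gradients. Neither input is needed here. On the other hand, Lemma \ref{lem:u} uses that the noise in \eqref{eq:scheme} is Gaussian, as it is in their theorem, while the expansion of \citet{mattingly2010} allows other noise laws.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:u}}\label{app:u}
\begin{proof}
The function $\beta(t)=t/(e^t-1)$, with $\beta(0)=1$, is smooth, and it decays exponentially with all its derivatives as $t\to+\infty$. So $\beta(\|\bs\omega\|^2/2)$ is the Fourier transform $\int e^{-i\bs\omega\cdot\bs z}\kappa(\bs z)\,d\bs z$ of a real, even Schwartz function $\kappa$ on $\mathbb R^d$ with $\int\kappa=1$. Define
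\[
u(\bs\theta,\bs r)=\int\kappa(\bs z)\,\psi(\bs\theta,\bs r-s\bs z)\,d\bs z,\qquad c=\int(1+\|\bs z\|^2)\,|\kappa(\bs z)|\,d\bs z .
\]

Let $\kappa_s=s^{-d}\kappa(\cdot/s)$, and let $\rho_s$ be the density of $s\bs\xi$. Their Fourier transforms are $\beta(t)$ and $e^{-t}$, where $t=h\gamma\|\bs\omega\|^2$. The identity $e^{-t}\beta(t)-\beta(t)=-te^{-t}$ therefore says that
\[
\rho_s*\kappa_s-\kappa_s=h\gamma\,\Delta\rho_s .
\]
Convolving with $\psi(\bs\theta,\cdot)$ gives $\rho_s*u-u=h\gamma\,\rho_s*\Delta_{\bs r}\psi$, which is \eqref{eq:exact}.

Differentiation under the integral gives $\|D^lu\|_\infty\le cM_3$ for $l\le2$. Since $\int\kappa=1$ and $\int\bs z\,\kappa(\bs z)\,d\bs z=\bs 0$,
\[
(\nabla u-\nabla\psi)(\bs\theta,\bs r)=\int\kappa(\bs z)\big[\nabla\psi(\bs\theta,\bs r-s\bs z)-\nabla\psi(\bs\theta,\bs r)+s(\bs z\cdot\nabla_{\bs r})\nabla\psi(\bs\theta,\bs r)\big]\,d\bs z .
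\]
The bracket has norm at most $\frac12M_3s^2\|\bs z\|^2=M_3\gamma h\|\bs z\|^2$, which proves \eqref{eq:ubounds}.
\end{proof}

\section{Proof of Lemma \ref{lem:bias}}\label{app:bias}
\begin{proof}
Let $p_j=\mathbb P(I_k=j|\mathcal F_k)$ and $w=\max_iw_i$. Then $p_j\ge e^{-hw}/n\ge(1-hw)/n$ for every $j$. This is clear for (a). For (b), all weights lie in $[1,e^{hw}]$. For (c), whatever the current index, the last step proposes $j$ with probability $1/n$ and accepts it with probability at least $e^{-hw}$. As the numbers $p_j-1/n$ sum to zero,
\[
\|\bs b_k\|=\Big\|\sum_j\big(p_j-\tfrac1n\big)\,n\nabla V_j(\bs\theta_k)\Big\|\le2G_k\sum_j\big(\tfrac1n-p_j\big)_+\le2hwG_k .
\]
It remains to use $w\le(\|\bs y_k\|+G_k)^2/(4\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{thm:mse}}\label{app:mse}
\begin{proof}
Below, $C$ denotes constants with the dependence allowed for $C_1$ and $C_3$. By \eqref{eq:moments}, $\E G_k^6\le n^7M_1$, so Lemma \ref{lem:bias} gives $\|\bs b_k\|_{L^2}\le Ch$. Since $\|\nabla V(\bs\theta_k)\|\le G_k$, we also have $\|\widehat\phi_K-\bar\phi\|_{L^2}\le\max_k\|\mathcal L\psi(\bs X_k)\|_{L^2}\le C$. This proves \eqref{eq:mse} if $T<1$ or $h>1$, so assume $h\le1\le T$.

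The average $\widehat\phi_K$ does not involve $I_K$, so we may redefine $\bs g_K=\nabla V(\bs\theta_K)$, and $\bs F_K,\bs Y_K,\bs b_K$ accordingly. Put $\bs\zeta_k=\bs g_k-\E[\bs g_k|\mathcal F_k]$. Then $\bs\zeta_K=\bs b_K=\bs 0$, and for all $k\le K$,
\[
\bs g_k-\nabla V(\bs\theta_k)=\bs\zeta_k+\bs b_k,\qquad \|\bs F_k\|\le(1+\gamma)\|\bs r_k\|+G_k .
\]

With $u$ and $v$ from Lemma \ref{lem:u}, define one error for each half of the iteration \eqref{eq:scheme}:
\[
N_k=v(\bs X_k)-u(\bs Y_{k-1}),\qquad R_k=u(\bs Y_k)-u(\bs X_k)-h\bs F_k\cdot\nabla\psi(\bs X_k).
\]
Their sum is $u(\bs Y_k)-u(\bs Y_{k-1})-h(\bs F_k\cdot\nabla\psi+\gamma\Delta_{\bs r}\psi)(\bs X_k)$. By the Poisson equation,
\[
(\bs F_k\cdot\nabla\psi+\gamma\Delta_{\bs r}\psi)(\bs X_k)=\phi(\bs X_k)-\bar\phi-(\bs\zeta_k+\bs b_k)\cdot\nabla_{\bs r}\psi(\bs X_k).
\]
Summing over $k=1,\dots,K$ gives
\begin{equation}\label{eq:decomp}
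\begin{split}
T(\widehat\phi_K-\bar\phi)={}&\big[u(\bs Y_K)-u(\bs Y_0)\big]-\sum_{k=1}^KN_k+h\sum_{k=1}^{K-1}\bs\zeta_k\cdot\nabla_{\bs r}\psi(\bs X_k)\\
&+\sum_{k=1}^K\big[h\,\bs b_k\cdot\nabla_{\bs r}\psi(\bs X_k)-R_k\big].
\end{split}
\end{equation}
We bound the four terms in $L^2$. The first is at most $2cM_3\le C\sqrt T$.

For the second, \eqref{eq:exact} says that $u(\bs Y_{k-1})=\E[v(\bs X_k)|\mathcal F_{k-1},I_{k-1}]$. So the $N_k$ are martingale differences. Conditional expectation minimizes the mean square distance, and $v$ is Lipschitz with constant $(c+\gamma d)M_3$. Hence
\[
\E\Big(\sum_{k=1}^KN_k\Big)^2=\sum_{k=1}^K\E N_k^2\le\sum_{k=1}^K\E\big(v(\bs X_k)-v(\bs Y_{k-1})\big)^2\le K(c+\gamma d)^2M_3^2\,s^2d=CT .
\]

The summands of the third term are martingale differences too, because $\E[\bs\zeta_k|\mathcal F_k]=\bs 0$ and $\bs X_k$ is $\mathcal F_k$-measurable. Its $L^2$ norm is therefore at most $hM_3\sqrt S$, where
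\[
S=\sum_{k=0}^{K-1}\E\|\bs\zeta_k\|^2=\sum_{k=0}^{K-1}\E\big[\Tr\cov(n\nabla V_{I_k}(\bs\theta_k)|\mathcal F_k)\big].
\]

For the fourth, a first-order expansion of $u$ at $\bs X_k$ and \eqref{eq:ubounds} give
\[
|R_k|\le cM_3h^2\big(\tfrac12\|\bs F_k\|^2+\gamma\|\bs F_k\|\big).
\]
Since $\E\|\bs F_k\|^4\le C$ and $\|\bs b_k\|_{L^2}\le Ch$, each summand has $L^2$ norm at most $Ch^2$, and the sum has $L^2$ norm at most $CTh$.

Dividing \eqref{eq:decomp} by $T=Kh$, we obtain
\[
\|\widehat\phi_K-\bar\phi\|_{L^2}\le\frac{C}{\sqrt T}+\frac{M_3\sqrt S}{K}+Ch .
\]
Squaring, and using $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$ and $1/K^2=h/(TK)$, gives \eqref{eq:mse}.
\end{proof}

\end{document}
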